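# Sharp error bounds for Bayesian quantile regression with interpolated likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly interpolated density (LID) method for Bayesian quantile regression builds a likelihood from $m$ conditional quantiles. Feng, Chen and He showed that, for a fixed sample, the LID posterior approaches an integrated-likelihood posterior in total variation. Their proof gives the order $m^{-1/2}$, with a constant that typically grows exponentially with the sample size $n$. We prove a bound that holds for all $n$ and $m$. With an explicit choice of quantile levels, the expected distance is at most $C\sqrt n/m$, uniformly over all priors on a nonparametric class of regular densities, whether or not the model is correct. The same bound holds for the distance to the exact posterior. No other levels, and no other method based on $m$ quantiles, can improve this order. Equally spaced levels need at least $m/n\to\infty$ in the worst case. The threshold $\sqrt n$ is also sharp for a fixed prior in a logistic location model, where $m=o(\sqrt n)$ makes the distance tend to one and the coverage of LID credible intervals tend to zero.

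## 1. Introduction

Quantile regression describes how the whole distribution of a response changes with the covariates. For responses $Y=(y_1,\dots,y_n)$ and a fixed design $X=(x_1,\dots,x_n)^T$ containing an intercept, the linear model is

$$Q_{y_i}(\tau|x_i)=x_i^T\beta(\tau),\qquad 0<\tau<1,\quad i=1,\dots,n;\tag{1.1}$$

see Koenker [8]. Finitely many quantiles do not determine a likelihood, and Bayesian methods differ in how they supply one.

Yu and Moyeed [17] used an asymmetric Laplace working likelihood, and Yang and He [16] used an empirical likelihood. Tokdar and Kadane [13] placed a prior on the entire curve $\beta(\cdot)$. Hjort and Walker [5] interpolated linearly between quantiles in a model without covariates, and proved consistency when the number of quantiles grows slowly with $n$. Rodrigues, Dortet-Bernadet and Fan [11] extended that result to regression.

Feng, Chen and He [4] proposed the linearly interpolated density (LID) method for $B_m=(\beta(\tau_1),\dots,\beta(\tau_m))$. Their main result, Theorem 3.2 of [4], says that the total variation distance between the LID posterior and a posterior based on an integrated likelihood tends to zero as $m\to\infty$, with the data held fixed. The proof gives the order $m^{-1/2}$. Its constant involves the ratio of $M^n$ to the marginal likelihood, where $M$ bounds the densities, so it gives no useful rule for choosing $m$ in a large sample.

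General results on approximate posteriors do not supply such a rule. The stability bounds of Sprungk [12] deteriorate as the posterior concentrates. Ogden [10] lets $n$ grow, but requires a parameter of fixed dimension and a three times differentiable approximate log-likelihood. The LID likelihood is discontinuous in a parameter of growing dimension.

In this paper, we determine how the error depends on $n$ and $m$ jointly.

1. For regular positive densities and suitable levels, the expected error is at most $C\sqrt n/m$, and the error for a fixed sample is $O(1/m)$ (Theorems 3.1 and 3.2). The expectation is taken under a fixed true distribution. No condition on prior mass or posterior contraction is needed, and (1.1) may be false.
2. The order $\sqrt n/m$ is optimal over all levels and all methods based on $m$ quantiles. We also find the exact worst-case requirement on $m$ for equally spaced levels (Theorem 3.3).
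3. In a smooth one-parameter model with a fixed prior and suitable levels, the error vanishes if and only if $m/\sqrt n\to\infty$. For $m=o(\sqrt n)$, credible intervals have asymptotic coverage zero (Theorem 4.1).

Our regularity assumption is not implied by that of [4]. Section 3.4 shows that some further assumption is needed to improve the exponent $1/2$. It also recovers the convergence statement of [4] under weaker conditions.

Section 2 defines the posteriors and the levels. Section 3 states the upper and lower bounds, Section 4 treats two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

Let $\Pi$ be a prior on a standard Borel space $\mathcal B$ of curves $\beta$. We assume that each $x_i^T\beta(\cdot)$ is the quantile function of a continuous density $f_{i,\beta}$ on $\mathbb R$, and that $f_{i,\beta}(y)$ is jointly measurable in $(\beta,y)$. Write $\mathcal F_i=\{f_{i,\beta}:\beta\in\mathcal B\}$. The responses are independent with true densities $g_i$ and distribution functions $G_i$, and $E$ denotes expectation under this law.

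### 2.1. Linearly interpolated density and its targets

Take $m\ge2$ and levels $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$, with mesh $\Delta=\max_j(\tau_{j+1}-\tau_j)$. Let $\pi_m$ be the prior of $B_m$ induced by $\Pi$. The points $q_{i,j}=x_i^T\beta(\tau_j)$ divide the line into the *cells* $(-\infty,q_{i,1})$, $[q_{i,j},q_{i,j+1})$ and $[q_{i,m},\infty)$. The interpolated density of [4] is

$$\hat f_{i,\beta}(y)=\begin{cases}2\tau_1\,\mathcal N_\sigma(y-q_{i,1}),&y<q_{i,1},\\[2pt] \dfrac{\tau_{j+1}-\tau_j}{q_{i,j+1}-q_{i,j}},&q_{i,j}\le y<q_{i,j+1},\\[8pt] 2(1-\tau_m)\,\mathcal N_\sigma(y-q_{i,m}),&y\ge q_{i,m},\end{cases}\tag{2.1}$$

where $\mathcal N_\sigma$ is the $N(0,\sigma^2)$ density and $\sigma$ is fixed. It depends on $\beta$ only through $x_i^TB_m$. On each bounded cell it equals the average of $f_{i,\beta}$.

The integrated likelihood of [4] is the mixture $\bar f_{i,\beta}(y)=E_\Pi\{f_{i,\beta}(y)\mid x_i^TB_m\}$, formed with a regular conditional distribution. Consider the three distributions of $\beta$ proportional to

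$$\prod_{i=1}^n\hat f_{i,\beta}(y_i)\,\Pi(d\beta),\qquad \prod_{i=1}^n\bar f_{i,\beta}(y_i)\,\Pi(d\beta),\qquad \prod_{i=1}^n f_{i,\beta}(y_i)\,\Pi(d\beta).\tag{2.2}$$

Their marginals for $B_m$ are, in order, the LID posterior $\hat p_m(B_m|X,Y)$, the target $p(B_m|X,Y)$ of [4], and the exact posterior $p^*(B_m|X,Y)$. The last two can differ, because $p$ integrates out the rest of the curve separately for each observation. Every result below holds for both choices

$$D=\|\hat p_m-p\|_{\rm TV}\qquad\text{and}\qquad D=\|\hat p_m-p^*\|_{\rm TV},$$

where $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

### 2.2. Choice of the quantile levels

Equally spaced levels give wide cells in the tails. We use the classical remedy of a graded mesh. Put $u_j=j/(m+1)$ and $z_j=\operatorname{logit}\tau_j$. The *power grid* of order $k\ge1$ and the *reciprocal grid* are defined by

$$z_j=k\operatorname{logit}u_j\qquad\text{and}\qquad z_j=\frac1{1-u_j}-\frac1{u_j},\tag{2.3}$$

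respectively. The power grid of order one is equally spaced. In both cases $d\tau/du$ is bounded, so the condition $\Delta=O(1/m)$ of [4] holds. The sampling algorithm of [4] applies to these levels unchanged.

## 3. Theoretical properties

### 3.1. A finite-sample bound

Suppose that $g_i$ and all members of $\mathcal F_i$ are positive and continuous. For an interval $I$, let

$$\omega_i(I)=\sup_{f\in\mathcal F_i\cup\{g_i\}}\ \sup_{y,y'\in I}\log\frac{f(y)}{f(y')}.$$

This is infinite when $I$ is unbounded. Let $I_{i,\beta}(y)$ be the cell of $f_{i,\beta}$ containing $y$. Let $\delta_i:\mathbb R\to[0,1]$ be any measurable function such that

$$\delta_i(y)\ge\min\{1,\omega_i(I_{i,\beta}(y))\}\qquad\text{for all }y\in\mathbb R,\ \beta\in\mathcal B.\tag{3.1}$$

**Theorem 3.1.** *For every sample size, every set of levels and every prior on $\mathcal B$:*

*(a) $D\le2\sum_{i=1}^n\delta_i(y_i)$ whenever the posteriors are defined;*

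*(b) $ED\le2\big\{\sum_{i=1}^nE\,\delta_i(y_i)^2\big\}^{1/2}$.*

The proof is in Appendix A.1. Part (a) is elementary. Part (b) is the main inequality. It says that the interpolation errors add in squares, even though the posterior over which they are averaged depends on the same data.

The proof leaves out one observation at a time and replaces the likelihood factors one at a time. The second device is Lindeberg's method, which Chatterjee [2] and Korada and Montanari [9] developed for general functions of independent variables. It works here because a predictive density is a mixture, and so is as regular as the model densities, however concentrated the posterior may be.

### 3.2. Rate of convergence

**Assumption 3.1.** There are constants $K,\kappa\ge1$ and positive continuous functions $\lambda_i$ such that, for each $i$:

(i) every $f\in\mathcal F_i\cup\{g_i\}$ is positive and locally absolutely continuous, with $|f'|\le\lambda_if$ almost everywhere;

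(ii) every $f\in\mathcal F_i$, with distribution function $F$, satisfies

$$\lambda_i\le\frac{Kf}{F(1-F)}\qquad\text{and}\qquad|\operatorname{logit}F|\le\kappa|\operatorname{logit}G_i|+K.$$

As in [4], only one derivative of the densities is involved. The constant $\kappa$ measures how much lighter the model tails can be than the true tails. Section 4.1 verifies the assumption for infinite-dimensional classes with normal, logistic and Student tails.

Define $r_\alpha(m)=m^{-\alpha}$ for $\alpha<2$, $r_2(m)=m^{-2}\log m$, and $r_\alpha(m)=m^{-2}$ for $\alpha>2$.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(a) For the reciprocal grid and all $n\ge1$, $m\ge2$,*

$$ED\le C(K,\kappa)\,\frac{\sqrt n}{m}.$$

*(b) For the power grid of order $k$ and all $n\ge1$, $m\ge2$,*

$$ED\le C(K,\kappa,k)\,\{n\,r_{k/\kappa}(m)\}^{1/2}.$$

*In particular, the order is $\sqrt n/m$ when $k>2\kappa$.*

*(c) For any levels and any fixed sample, $D=O(\Delta)$ as $\Delta\to0$.*

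The proof is in Appendix A.2. The bounds in (a) and (b) remain valid if further levels of interest are added to the grid, since this only shrinks the cells. Total variation does not increase under measurable maps, which gives the following corollary.

**Corollary 3.1.** *Let Assumption 3.1 hold with constants independent of $n$, use the reciprocal grid, and let $m/\sqrt n\to\infty$. For any measurable function $\eta_n$ of $(B_m,Y)$, the LID and exact posteriors of $\eta_n$ merge in total variation, in probability. Hence any consistency, contraction or Bernstein–von Mises statement that holds in probability for one of them holds for the other.*

### 3.3. Optimality

The LID posterior is computed from $\pi_m$ and the data alone. We compare it with every rule $\mathcal A$ that turns these inputs into a distribution for $B_m$. This includes all other interpolation schemes. For a given design and given levels, define

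$$R=\inf_{\mathcal A}\ \sup\ E\,\|\mathcal A(\pi_m,X,Y)-p(B_m|X,Y)\|_{\rm TV}.$$

The supremum is over priors and true densities satisfying Assumption 3.1 with given $K\ge3$ and $\kappa\ge1$. The target $p$ may be replaced by $p^*$.

**Theorem 3.3.** *(a) There is a universal $c>0$ such that, for every choice of $m$ levels,*

$$R\ge c\min\{1,\sqrt n/m\}.$$

*This remains true if the model is required to be correct, with prior mass $1/2$ on the true curve.*

*(b) For the power grid of order $k$, $R\ge c(k,\kappa)\min\{1,n\,r_{k/\kappa}(m)\}^{3/2}$.*

The proof is in Appendix A.3. Thus LID with the reciprocal grid is minimax optimal up to a constant. On a power grid, its worst-case error tends to zero if and only if $n\,r_{k/\kappa}(m)\to0$. For equally spaced levels this condition is $m/n^{\kappa}\to\infty$.

### 3.4. General priors

The class in [4] consists of bounded densities with bounded derivatives and controlled tails. These densities may vanish, and then the exponent $1/2$ cannot be improved.

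To see this, take $n=1$, $y_1=0$ and equally spaced levels. Let the prior be uniform on two densities of that class, the first equal to $|y|^{1+\epsilon}$ near zero and the second positive at zero. For large $m$ their quantile vectors differ, and the target gives the first one mass zero. Its cell containing zero has length $O(m^{-1/(2+\epsilon)})$, so LID gives it mass at least $cm^{-(1+\epsilon)/(2+\epsilon)}$. Here $\epsilon>0$ is arbitrary.

Two weaker conclusions are available without Assumption 3.1.

**Proposition 3.1.** *(a) Suppose only that the continuous densities $f_{i,\beta}$ are uniformly bounded. For every fixed $Y$ with $\int\prod_if_{i,\beta}(y_i)\,\Pi(d\beta)>0$, we have $D\to0$ as $\Delta\to0$.*

*(b) Suppose that each $f=f_{i,\beta}$ is positive and locally absolutely continuous. Put $\gamma_i(\beta)=\operatorname{ess\,sup}F(1-F)|f'|/f^2$, and assume $\int\gamma_i^2\,d\Pi\le\Gamma^2$ for all $i$. For the power grid of order $k>2$,*

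$$\int E_{\beta_0}D\ \Pi(d\beta_0)\le C(k)(1+\Gamma)\sqrt n/m,$$

*where $E_{\beta_0}$ is the expectation when $g_i=f_{i,\beta_0}$.*

The proof, in Appendix A.4, uses standard arguments. Part (a) is the convergence statement of [4] without the derivative and tail conditions. Part (b) allows unbounded priors, at the price of averaging over the true curve. The quantity $\gamma_i$ is due to Csörgő and Révész [3].

## 4. Comparison of LID with the exact posterior

### 4.1. Example 1

Let $F_0$ be the standard normal, the logistic or a Student distribution function, with density $f_0$. Let $\lambda_0(t)$ be $1+|t|$, $1$ or $(1+|t|)^{-1}$, respectively. In each case

$$|f_0'|/f_0\le C\lambda_0\qquad\text{and}\qquad\lambda_0\le Cf_0/\{F_0(1-F_0)\}.$$

Fix scales $s_i>0$ and a constant $A\ge1$. Suppose that $g_i$ and every member of $\mathcal F_i$ have a quantile function of the form $s_i\varphi(F_0^{-1}(\tau))$, for some twice continuously differentiable $\varphi$ with

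$$|\varphi(0)|\le A,\qquad A^{-1}\le\varphi'\le A,\qquad|\varphi''|\le A\lambda_0.\tag{4.1}$$

At $y=s_i\varphi(t)$ we have $F(y)=F_0(t)$ and

$$f(y)=\frac{f_0(t)}{s_i\varphi'(t)},\qquad\frac{f'(y)}{f(y)}=\frac1{s_i\varphi'(t)}\Big\{\frac{f_0'(t)}{f_0(t)}-\frac{\varphi''(t)}{\varphi'(t)}\Big\}.$$

By (4.1), $1+|t|$ is comparable to $1+|y|/s_i$. Also, $1+|\operatorname{logit}F_0(t)|$ is comparable to $(1+|t|)^2$, $1+|t|$ or $1+\log(1+|t|)$, respectively. Hence Assumption 3.1 holds with $\lambda_i(y)=C\lambda_0(y/s_i)/s_i$, and $K,\kappa$ depend only on $A$ and $F_0$.

For instance, suppose that the covariates are nonnegative and that $\beta_l(\tau)=\varphi_l(F_0^{-1}(\tau))$, with each $\varphi_l$ satisfying (4.1). We may take $s_i=\sum_lx_{i,l}$, because (4.1) is preserved by convex combinations. Theorem 3.2 then applies to every prior on these curves, with no bound on the design or its dimension. The true curves in both simulation models of [4] have this form.

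### 4.2. Example 2

The priors in the proof of Theorem 3.3 depend on the grid. We now fix one prior. Let

$$y_i=\theta+\epsilon_i,\qquad\epsilon_i\ \text{independent standard logistic},\tag{4.2}$$

with a uniform prior for $\theta$ on $[-1,1]$ and true value $\theta=0$. Then $\beta(\tau_j)=\theta+z_j$ and $p=p^*$. Assumption 3.1 holds with $\lambda_i=K=\kappa=1$.

**Theorem 4.1.** *In model (4.2), use the power grid of a fixed order $k\ge1$, and let $m=m_n\to\infty$.*

*(a) If $m=o(\sqrt n)$, then $D\to1$ in probability. Moreover, the equal-tailed LID credible interval for $\theta$, of any fixed level below one, has coverage tending to zero.*

*(b) If $k>2$, then $D\to0$ in probability if and only if $m/\sqrt n\to\infty$.*

The proof is in Appendix A.5. The coverage statement applies equally to each $\beta(\tau_j)$.

The cause of the failure is that the jumps of (2.1) add a Brownian term to the log-likelihood, as in the cube-root asymptotics of Kim and Pollard [7]. Related behavior is known for step-function approximations (Banerjee and McKeague [1]) and for quasi-posteriors (Jun, Pinkse and Wan [6]). Theorem 4.1 identifies how fast the number of jumps must grow for the effect to disappear.

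The birth weight analysis in [4] used $m=39$ with $\sqrt n=256$, and reported smaller standard errors for LID than for ordinary quantile regression. Theorem 4.1 does not cover that model, but it suggests caution in reading such a reduction as a gain in efficiency.

## 5. Conclusion

Under Assumption 3.1, the best attainable worst-case error of a posterior computed from $m$ quantiles has order $\min\{1,\sqrt n/m\}$. The LID method attains this order once its levels are graded toward the tails. It then reproduces the exact posterior when $m/\sqrt n\to\infty$, and Example 2 shows that fewer levels can invalidate its credible intervals.

Assumption 3.1 is uniform over the support of the prior, so it excludes untruncated Gaussian priors. For unbounded priors we have proved the order $\sqrt n/m$ only on average over the true curve. We leave open whether it holds for each fixed true curve.

## Appendix: Technical details

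The letters $c,C$ denote positive constants that do not depend on $n$ or $m$. We write $a\asymp b$ when $ca\le b\le Ca$.

### A.1. Proof of Theorem 3.1

We treat both targets at once. When the target is $p$, let $f_{i,\beta}$ stand in this subsection for $\bar f_{i,\beta}$, keeping $\omega_i$ and $\delta_i$ unchanged. The inequality $f(y)\le e^{\omega_i(I)}f(y')$ for $y,y'\in I$ is preserved under mixing. So, after a prior null set is discarded, two facts hold in both cases:

- on each bounded cell, $\hat f_{i,\beta}$ is the average of the positive density $f_{i,\beta}$;
- on each interval $I$, the logarithm of any mixture of the $f_{i,\beta}$ has oscillation at most $\omega_i(I)$.

It suffices to compare the distributions of $\beta$ in (2.2).

Call a cell $I$ *regular* if $\omega_i(I)<1$. Regular cells are bounded. Define $\tilde f_{i,\beta}$ to be $\hat f_{i,\beta}$ on regular cells and $f_{i,\beta}$ elsewhere. It is a probability density, and $|\log(\tilde f_{i,\beta}/f_{i,\beta})|\le1$. It is jointly measurable, because $\omega_i$ is lower semicontinuous in the endpoints of a bounded interval. We need two lemmas.

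**Lemma A.1.** *Let $U,U'$ be positive random variables of mean one whose logarithms lie in intervals of lengths $s,s'$. Then $|\operatorname{cov}(U,U')|\le\sinh(s/2)\sinh(s'/2)$.*

*Proof.* If $l\le U\le le^s$, then $(U-l)(le^s-U)\ge0$, so $\operatorname{var}U\le(le^s-1)(1-l)$. The maximum over $l$ is $\sinh^2(s/2)$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Fix $i$ and omit it from the notation. For a probability measure $\mu$ on $\mathcal B$, put $f_\mu=\int f_\beta\,\mu(d\beta)$ and $\tilde f_\mu=\int\tilde f_\beta\,\mu(d\beta)$. Then*

$$\iint g\,\frac{f_\beta}{f_\mu}\log\frac{f_\beta}{\tilde f_\beta}\,dy\,\mu(d\beta)\le1.2\int g\,\delta^2\,dy,\tag{A.1}$$

$$\int g\log\frac{\tilde f_\mu}{f_\mu}\,dy\le1.7\int g\,\delta^2\,dy.\tag{A.2}$$

*Proof.* Put $h=g/f_\mu$ and $v_\beta=hf_\beta$, so that

$$\int v_\beta(y)\,\mu(d\beta)=g(y)\quad\text{almost everywhere}.\tag{A.3}$$

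Fix $\beta$ and one of its regular cells $I$, and let $s=\omega(I)<1$. By (3.1), $s\le\delta(y)$ for every $y\in I$. On $I$, the logarithms of $f_\beta$, $h$ and $v_\beta$ have oscillation at most $s$, $2s$ and $3s$. For a positive function $u$ on $I$, let $u^\circ$ be $u$ divided by its average over $I$. Covariances below refer to the uniform distribution on $I$.

Since $f_\beta/\tilde f_\beta=f_\beta^\circ$ on $I$ and $\log x\le x-1$, Lemma A.1 gives

$$\int_Iv_\beta\log\frac{f_\beta}{\tilde f_\beta}\le\operatorname{cov}(v_\beta^\circ,f_\beta^\circ)\int_Iv_\beta\le\sinh\frac{3s}2\,\sinh\frac s2\int_Iv_\beta\le1.2\int_Iv_\beta\,\delta^2.$$

The last step uses $\sinh(as)\le s\sinh a$ for $a\ge0$ and $0\le s\le1$. The other cells contribute zero to (A.1). Summing over cells, integrating over $\mu$ and using (A.3) proves (A.1).

Next let $\chi=\operatorname{cov}(h^\circ,f_\beta^\circ)$. By Lemma A.1, $|\chi|\le\sinh(s)\sinh(s/2)\le0.62s^2$. Also $\int_Ihf_\beta=(1+\chi)\int_Ih\tilde f_\beta$. Therefore

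$$\int_Ih(\tilde f_\beta-f_\beta)=-\frac{\chi}{1+\chi}\int_Iv_\beta\le1.7\int_Iv_\beta\,\delta^2.$$

By $\log x\le x-1$, the left side of (A.2) is at most $\iint h(\tilde f_\beta-f_\beta)\,dy\,\mu(d\beta)$. Fubini's theorem applies because the integrand is bounded in absolute value by $2v_\beta$. Summing over cells and using (A.3) proves (A.2). ∎

We now prove the theorem. For (a), put $s=\sum_i\delta_i(y_i)$. We may assume $s<1$. Then every $y_i$ lies in a regular cell for every $\beta$, and the two log-likelihoods differ by at most $s$. The ratio of the posterior densities is at least $e^{-2s}$, so $D\le1-e^{-2s}\le2s$.

For (b), put $\rho^2=\sum_iE\delta_i(y_i)^2$. Let $P$ and $\tilde P$ be the posteriors of $\beta$ based on the $f_{i,\beta}$ and the $\tilde f_{i,\beta}$. Define

$$Z_i=\int\prod_{l\le i}\tilde f_{l,\beta}(y_l)\prod_{l>i}f_{l,\beta}(y_l)\,\Pi(d\beta),\qquad i=0,\dots,n.$$

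These quantities, and their analogues with one observation removed, are positive probability densities in the data. They are therefore finite almost surely. The Kullback–Leibler divergence between the posteriors is

$$\mathrm{KL}(P\|\tilde P)=\sum_{i=1}^n\int\log\frac{f_{i,\beta}(y_i)}{\tilde f_{i,\beta}(y_i)}\,P(d\beta)+\sum_{i=1}^n\log\frac{Z_i}{Z_{i-1}},\tag{A.4}$$

and each summand is bounded by one in absolute value. Introduce the probability measures

$$\mu_i(d\beta)\propto\prod_{l\ne i}f_{l,\beta}(y_l)\,\Pi(d\beta),\qquad\nu_i(d\beta)\propto\prod_{l<i}\tilde f_{l,\beta}(y_l)\prod_{l>i}f_{l,\beta}(y_l)\,\Pi(d\beta).$$

Neither depends on $y_i$, and

$$P(d\beta)=\frac{f_{i,\beta}(y_i)}{f_{i,\mu_i}(y_i)}\,\mu_i(d\beta),\qquad\frac{Z_i}{Z_{i-1}}=\frac{\tilde f_{i,\nu_i}(y_i)}{f_{i,\nu_i}(y_i)}.$$

In the $i$th terms of (A.4), condition on all observations except $y_i$. Apply (A.1) with $\mu_i$ and (A.2) with $\nu_i$. This gives $E\,\mathrm{KL}(P\|\tilde P)\le2.9\rho^2$. By the inequalities of Pinsker and Jensen,

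$$E\|P-\tilde P\|_{\rm TV}\le1.21\rho.$$

If $\delta_i(y_i)<1$ for all $i$, then $\tilde P$ is the LID posterior of $\beta$. This event fails with probability at most $\rho^2$. Hence $ED\le1.21\rho+\rho^2$, which is at most $2\rho$ when $\rho\le1/2$. For $\rho>1/2$ the claim follows from $D\le1$. ∎

### A.2. Proof of Theorem 3.2

Let $w(z)=z_{j+1}-z_j$ for $z_j\le z<z_{j+1}$, and $w(z)=\infty$ outside $[z_1,z_m)$. For a bounded cell $I=[q_{i,j},q_{i,j+1})$ of $f\in\mathcal F_i$, Assumption 3.1 gives

$$\omega_i(I)\le\int_I\lambda_i\le K\int_I\frac f{F(1-F)}=K(z_{j+1}-z_j).$$

Hence (3.1) holds with

$$\delta_i(y)=\sup\big\{\min(1,Kw(z)):|z|\le\kappa|\operatorname{logit}G_i(y)|+K\big\}.\tag{A.5}$$

On bounded sets, $w=O(\Delta)$ uniformly as $\Delta\to0$. So (c) follows from Theorem 3.1(a).

For the grids (2.3), write $z=z(u)$ and $u_*=\min(u,1-u)$. If $u_*\ge2/(m+1)$, then $u$ lies in an interval $[u_j,u_{j+1})$ with $1\le j<m$, on which $\min(t,1-t)\ge u_*/2$. The mean value theorem gives $w(z)\le4k/(mu_*)$ for the power grid, and $w(z)\le8/(mu_*^2)$ for the reciprocal grid. If $u_*<2/(m+1)$, these two bounds exceed one.

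For the power grid $1/u_*=1+e^{|z|/k}$, and for the reciprocal grid $1/u_*\le|z|+2$. Thus, for all $z$,

$$\min\{1,w(z)\}\le\begin{cases}Ce^{|z|/k}/m&\text{(power grid)},\\ C(1+z^2)/m&\text{(reciprocal grid)}.\end{cases}\tag{A.6}$$

The variable $\operatorname{logit}G_i(y_i)$ is standard logistic, with density at most $e^{-|t|}$. For the reciprocal grid, (A.5) and (A.6) therefore give $E\delta_i(y_i)^2\le C/m^2$. For the power grid, with $\alpha=k/\kappa$, they give

$$E\delta_i(y_i)^2\le C\Big\{m^{-2}\int_0^{\alpha\log m}e^{(2/\alpha-1)t}\,dt+m^{-\alpha}\Big\}\le Cr_\alpha(m).\tag{A.7}$$

Theorem 3.1(b) now yields (a) and (b). ∎

### A.3. Proof of Theorem 3.3

We construct two priors with the same $\pi_m$ and different targets. All slopes are set to zero, so a curve is specified by one density. Let $f_0$ be the standard logistic density, whose quantiles are the $z_j$. The true density is $g=f_0$ in part (a), and $g(y)=f_0(y/\kappa)/\kappa$ in part (b).

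Take finitely many disjoint intervals $I_l=(a_l,a_l+s_l)\subset(-\infty,0)$ that contain no $z_j$, with $s=\max_ls_l\le1$. Define $f_1=f_0(1+\psi)$, where

$$\psi(y)=\frac1{20}\sum_ls_l\,\frac{f_0(a_l)}{f_0(y)}\sin\frac{2\pi(y-a_l)}{s_l}\,1_{I_l}(y).$$

The perturbation $f_0\psi$ integrates to zero on each $I_l$. So $f_1$ is a density with the same $m$ quantiles as $f_0$.

On $I_l$ we have $e^{-1}\le f_0(a_l)/f_0(y)\le1$. Hence $|\psi|\le s/20$ and $|f_1'|\le2f_1$. The ratios $f_1/f_0$, $F_1/F_0$ and $(1-F_1)/(1-F_0)$ lie in $[0.95,1.05]$. Since $f_0=F_0(1-F_0)$, translates of $f_0$ and $f_1$ by at most one satisfy Assumption 3.1 with $\lambda_i=2$ and $K=3$.

For $0<\epsilon\le1$ and $r=0,1$, let $\Pi_r$ be uniform on the two densities $f_0$ and $f_r(\cdot-\epsilon)$. Both priors induce the same $\pi_m$, so any rule $\mathcal A$ returns the same answer for them. Under each prior $x_i^TB_m$ identifies the density, so $p=p^*$.

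Put $\xi_i=\log\{1+\psi(y_i)\}$ and $S=\sum_i\xi_i$. As $\epsilon\to0$, the distance between the two targets tends to

$$\Big|\frac{e^S}{1+e^S}-\frac12\Big|=\frac12|\tanh(S/2)|.$$

The triangle inequality and dominated convergence give $R\ge\frac14E|\tanh(S/2)|$.

Since $\xi_1=0$ with probability at least $1/2$, we have $(E\xi_1)^2\le E\xi_1^2/2$. Consequently

$$v:=\operatorname{var}\xi_1\asymp E\xi_1^2\asymp\sum_ls_l^3\,g(a_l).$$

Also $|\xi_1-E\xi_1|\le s$, so $E(S-ES)^4\le3(nv)^2+nvs^2$. As $ES^2=(ES)^2+nv$, it follows that

$$ES^4\le24(ES^2)^2\{1+s^2/(nv)\}.$$

The Paley–Zygmund inequality gives $\Pr(S^2\ge nv/2)\ge[96\{1+s^2/(nv)\}]^{-1}$. Therefore

$$R\ge c\min\{1,\sqrt{nv}\}\,\min\{1,nv/s^2\}.\tag{A.8}$$

For (a), divide $(-1,0)$ into $2m$ open intervals of equal length, and keep $m$ of them that contain no $z_j$. Then $s=1/(2m)$ and $v\asymp m^{-2}$, so (A.8) proves the claim.

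For (b), use the intervals $(z_j-1/j,z_j)$ with $1\le j\le(m+1)/2$. They are admissible, because $z_j\le0$ and $z_j-z_{j-1}\ge\log\{j/(j-1)\}\ge1/j$ for $j\ge2$. Now $s=1$ and

$$v\asymp\sum_{j\le(m+1)/2}j^{-3}(j/m)^{k/\kappa}\asymp r_{k/\kappa}(m).$$

Again (A.8) proves the claim. ∎

### A.4. Proof of Proposition 3.1

(a) Let $f$ be a continuous density and $\hat f$ its interpolant. If $f(y)>0$, the cell containing $y$ has mass at most $\Delta$ and so shrinks to $y$. Thus $\hat f(y)\to f(y)$. If $f(y)=0$, then for every $\epsilon>0$,

$$\hat f(y)\le\max\Big\{\sup_{|t-y|\le\epsilon}f(t),\ \Delta/\epsilon,\ \Delta/\sigma\Big\},$$

so again $\hat f(y)\to f(y)$.

By bounded convergence, $\hat f_{i,\beta}(y_i)-f_{i,\beta}(y_i)\to0$ in $L^1(\Pi)$. Conditioning on $x_i^TB_m$ shows that $\hat f_{i,\beta}(y_i)-\bar f_{i,\beta}(y_i)\to0$ in $L^1(\Pi)$ as well. All factors are uniformly bounded. Hence the three likelihoods in (2.2) have the same nonzero limit in $L^1(\Pi)$, and normalizing proves (a).

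(b) Let $d_H^2(f,\hat f)=\int(\sqrt f-\sqrt{\hat f})^2$. On the $j$th bounded cell, $\log f_{i,\beta}$ has oscillation at most $\gamma_i(\beta)(z_{j+1}-z_j)$. The inequality $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)/4$ then gives

$$d_H^2(f_{i,\beta},\hat f_{i,\beta})\le4\tau_1+\gamma_i(\beta)^2\sum_{j=1}^{m-1}(\tau_{j+1}-\tau_j)(z_{j+1}-z_j)^2\le\frac{C\{1+\gamma_i(\beta)^2\}}{m^2}.$$

The last step uses $z_{j+1}-z_j\le2k$ and the calculation (A.7) with $\alpha=k$.

Let $\hat Q,\bar Q,Q$ be the joint laws of $(\beta,Y)$ in the three models (2.2), and put $\rho^2=\sum_i\int d_H^2(f_{i,\beta},\hat f_{i,\beta})\,d\Pi$. Subadditivity of $d_H^2$ over products gives $\|Q-\hat Q\|_{\rm TV}\le\rho$. Convexity of $d_H^2$ then gives $\|\bar Q-\hat Q\|_{\rm TV}\le\rho$ too.

For two joint laws, the mean distance between their conditional laws given $Y$, under either law, is at most twice their distance. Under $Q$, the means of $\|\hat p_m-p^*\|_{\rm TV}$ and $\|p-p^*\|_{\rm TV}$ are therefore at most $2\rho$ and $4\rho$. This proves (b). ∎

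### A.5. Proof of Theorem 4.1

Let $f_0$ be the logistic density and $\ell=\log f_0$. We use $|\ell'|\le1$ and $|f_0''|\le f_0$. Let $\phi$ be the logarithm of the interpolant of $f_0$, so that the LID log-likelihood is $\sum_i\phi(y_i-\theta)$. Up to a constant, $\phi=\phi_1+\phi_2$, where

$$\phi_1(y)=\sum_{j=1}^mJ_j1\{y\ge z_j\},\qquad\phi_2(y)=-\frac{(|y|-z_m)_+^2}{2\sigma^2},$$

and $J_j$ is the jump of $\phi$ at the knot $z_j$. Put

$$j_*=\min(j,m+1-j),\qquad V=\sum_jJ_j^2f_0(z_j).$$

For $-1\le s<t\le1$, let $H^{(r)}_{s,t}(y)$ be the total variation of $\phi_r$ on $[y-t,y-s]$, and let $H_{s,t}=H^{(1)}_{s,t}+H^{(2)}_{s,t}$. Below, $y$ has density $f_0$. We need two more lemmas.

**Lemma A.3.** *For all large $m$:*

*(a) $|J_j|\le C/j_*$. Moreover, $V\asymp1/m$ if $k>1$, and $V\asymp(\log m)/m$ if $k=1$.*

*(b) If $[y-t,y-s]$ contains at least two knots, then $\sum|J_j|\le C(t-s)$, the sum being over those knots. Also*

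$$E(H^{(1)}_{s,t})^2\le C\{V(t-s)+(t-s)^2\},\qquad E(H^{(2)}_{s,t})^2\le Cm^{-k}(t-s)^2.$$

*(c) The function $M(\theta)=E\{\phi(y-\theta)-\phi(y)\}$ satisfies $M(\theta)\le-c\theta^2$ on $[-1,1]$. Moreover, $M(\theta)/\theta^2\to-1/6$ as $\theta\to0$ and $m\to\infty$ jointly.*

*Proof.* (a) The bounded cells have lengths

$$w_j=z_{j+1}-z_j=k\log\Big(1+\frac1j\Big)+k\log\Big(1+\frac1{m-j}\Big).$$

So each bounded cell adjacent to $z_j$ has length comparable to $1/j_*$. Since $|\ell'|\le1$, we have $|J_j|\le w_{j-1}+w_j$ for $1<j<m$. At $z_1$ and $z_m$, both one-sided values of $e^\phi$ are comparable to $\tau_1$. Thus $|J_j|\le C/j_*$ for all $j$.

For $2\le j\le m/4$, both cells adjacent to $z_j$ lie below $-\log2$, where $\ell'\ge1/3$. Then $\phi\le\ell(z_j)$ on the left cell. By Jensen's inequality, $\phi\ge\ell(z_j)+w_j/6$ on the right cell. Hence $J_j\ge c/j$. Since $f_0(z_j)\asymp(j_*/m)^k$, we obtain $V\asymp m^{-k}\sum_{j\le m}j^{k-2}$, which has the stated order.

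(b) In a window with at least two knots, each knot is adjacent to a cell inside the window. By (a), $|J_j|$ is at most a constant times the length of that cell. Each cell is used at most twice, which proves the first claim.

A window contains $z_j$ with probability at most $e(t-s)f_0(z_j)$. Treating windows with one knot and with several knots separately gives the bound for $H^{(1)}$. The bound for $H^{(2)}$ follows from $H^{(2)}_{s,t}(y)\le(t-s)(|y|+1-z_m)_+/\sigma^2$ and $e^{-z_m}=m^{-k}$.

(c) On the bounded cells, $|\phi-\ell|$ is uniformly bounded, and it tends to zero at each point. In the tails it is at most $C\{1+(|y|-z_m)^2\}$. Hence $\int f_0|\phi-\ell|\to0$.

The function $\theta\mapsto\int f_0(y+\theta)(\phi-\ell)(y)\,dy$ is even, because the grid is symmetric. On $[-1,1]$ its second derivative is bounded by $e\int f_0|\phi-\ell|$. Therefore, uniformly on $[-1,1]$,

$$M(\theta)=-\mathrm{KL}\{f_0\,\|\,f_0(\cdot-\theta)\}+o(1)\theta^2.$$

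The divergence is continuous and positive for $\theta\ne0$. It equals $\theta^2/6+o(\theta^2)$ near zero, since the logistic Fisher information is $1/3$. This proves (c). ∎

Define

$$a=(V/n)^{1/3},\qquad b=na^2=(nV^2)^{1/3},\qquad W_n(t)=\frac1b\sum_{i=1}^n\{\phi(y_i-at)-\phi(y_i)\}.$$

Then $a\to0$, $n/b^2=1/(aV)$ and $a/V=1/b$. The LID posterior of $t=\theta/a$ has density proportional to $e^{bW_n(t)}$ on $|t|\le1/a$. Let $W(t)=\mathbb B(t)-t^2/6$, where $\mathbb B$ is a standard two-sided Brownian motion.

We use two facts about the empirical process $\mathbb G_n$ from van der Vaart and Wellner [15].

**(E1)** (Theorems 2.6.7 and 2.14.1.) A pointwise linearly ordered class of functions is a VC-subgraph class. The differences of two such classes with common envelope $H$ therefore have uniform $L^2$ covering numbers, relative to $H$, bounded by a universal polynomial. For them, $E\sup|\mathbb G_nf|\le C(EH^2)^{1/2}$.

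**(E2)** (Theorem 2.11.22.) Let the classes $\{f_{n,t}:|t|\le T\}$ satisfy such a covering bound with envelopes $H_n$. Suppose that $EH_n^2=O(1)$, that $EH_n^21\{H_n>\epsilon\sqrt n\}\to0$ for each $\epsilon>0$, and that $\sup_{|s-t|\le\eta_n}E(f_{n,s}-f_{n,t})^2\to0$ whenever $\eta_n\to0$. If the covariances converge, then $\mathbb G_nf_{n,t}$ converges weakly in $\ell^\infty[-T,T]$ to the corresponding centered Gaussian process.

The measurability conditions in these theorems hold here because $\phi$ is right-continuous.

**Lemma A.4.** *Suppose that $\liminf b>0$.*

*(a) Fix $T>0$. If $b\to\infty$, or if $2aT<\min_jw_j$ eventually, then $W_n$ converges weakly to $W$ in $\ell^\infty[-T,T]$.*

*(b) For large $n$ and all $T\ge1$, with probability at least $1-C/T$ we have $W_n(t)\le-ct^2$ whenever $T\le|t|\le1/a$.*

*Proof.* We have $W_n(t)-EW_n(t)=\mathbb G_nf_{n,t}$, where

$$f_{n,t}=(aV)^{-1/2}\{\phi(\cdot-at)-\phi\}.$$

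The Jordan decomposition of $\phi$ puts this class in the form (E1), with envelope $H_n=(aV)^{-1/2}H_{-aT,aT}$. Lemma A.3(b) gives

$$EH_n^2\le C(T+T^2/b),\qquad E(f_{n,t}-f_{n,s})^2\le C\{|t-s|+|t-s|^2/b\}.\tag{A.9}$$

(a) We first check the Lindeberg condition. For large $n$, the event $H^{(1)}_{-aT,aT}>\epsilon b/2$ requires the window to contain exactly one knot, with $j_*\le C/\epsilon$. It has probability $O(am^{-k})$, and $H^{(1)}_{-aT,aT}$ is bounded. Together with the bound for $H^{(2)}$, this gives

$$EH_n^21\{H_n>\epsilon\sqrt n\}=O(m^{-k}/V)\to0.$$

For $-T\le s<t\le T$, Lemma A.3(b) also gives

$$E\{\phi_1(y-at)-\phi_1(y-as)\}^2=\sum_jJ_j^2\Pr(z_j+as\le y<z_j+at)+O(a^2).$$

The sum equals $aV(t-s)\{1+o(1)\}$. The remainder comes only from windows with several knots. So it vanishes if $2aT<\min_jw_j$, and it is $o(aV)$ if $b\to\infty$.

The squared increment of $\phi_2$ has mean $O(a^2m^{-k})=o(aV)$. By Lemma A.3(c), $EW_n(t)\to-t^2/6$ uniformly on $[-T,T]$, and $Ef_{n,t}=EW_n(t)/\sqrt n\to0$. Thus $\operatorname{var}\{W_n(t)-W_n(s)\}\to t-s$. Since $W_n(0)=0$, the covariances converge to those of $\mathbb B$, and (E2) proves (a).

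(b) By (E1) and (A.9), for $L\ge1$,

$$E\sup_{|t|\le\min(L,1/a)}|W_n(t)-EW_n(t)|\le CL.$$

Lemma A.3(c) gives $EW_n(t)\le-2ct^2$ for some $c>0$. By Markov's inequality, the probability that $W_n(t)>-ct^2$ somewhere in $L/2\le|t|\le\min(L,1/a)$ is at most $C/L$. Sum over $L=2T,4T,\dots$ ∎

*Proof of Theorem 4.1(a).* Since $V\ge c/m$ and $m=o(\sqrt n)$, we have $b\to\infty$. Put

$$S_n^\pm=\frac1b\log\int_{0\le\pm t\le1/a}e^{bW_n(t)}\,dt,\qquad S^\pm=\max_{\pm t\ge0}W(t).$$

Let $S^\pm_{n,T}$ and $S^\pm_T$ be the same quantities with $t$ restricted to $|t|\le T$.

If $x_n\to x$ uniformly on a nondegenerate compact interval and $x$ is continuous, then $b^{-1}\log\int e^{bx_n}\to\max x$. By Lemma A.4(a) and the extended continuous mapping theorem, $(S^-_{n,T},S^+_{n,T})$ converges in law to $(S_T^-,S_T^+)$, whose coordinates are nonnegative.

On the event in Lemma A.4(b), the integral over $|t|>T$ is at most $C$. On that event,

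$$S^\pm_{n,T}\le S_n^\pm\le\max(S^\pm_{n,T},0)+b^{-1}\log(1+C).$$

Letting $n\to\infty$ and then $T\to\infty$ shows that $(S_n^-,S_n^+)$ converges in law to $(S^-,S^+)$.

Both limits are finite, attained and positive almost surely. They are also distinct almost surely. Indeed, a continuous Gaussian process whose increments have nonzero variance almost surely does not attain its supremum at two points (Kim and Pollard [7], Lemma 2.6).

The LID posterior odds of $\theta>0$ against $\theta<0$ equal $\exp\{b(S_n^+-S_n^-)\}$. An equal-tailed interval of fixed level contains zero only if these odds lie in a fixed compact subset of $(0,\infty)$. The probability of that event tends to zero, which proves the coverage statement.

Now consider the set

$$A_n=\{|t|\le b^{-1/4}\}=\{|\theta|\le b^{1/4}n^{-1/2}\}.$$

By the Bernstein–von Mises theorem (van der Vaart [14], Theorem 10.1), the exact posterior of $\sqrt n\,\theta$ merges in total variation with a normal law of variance $3$ and mean $O_P(1)$. So it gives $A_n$ mass tending to one.

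On the other hand, $\sup_{A_n}|W_n|=o_P(1)$ by Lemma A.4(a). The LID mass of $A_n$ is thus at most $2\exp[b\{o_P(1)-S_n^+\}]$, which tends to zero in probability. Hence $D\to1$ in probability. ∎

*Proof of Theorem 4.1(b).* Sufficiency follows from Theorem 3.2(b). For necessity, suppose that $D\to0$ in probability while $m/\sqrt n$ does not tend to infinity. By part (a) and $V\asymp1/m$, there is a subsequence along which $m\asymp\sqrt n$ and $b\to b_0\in(0,\infty)$.

Along it, $a\asymp1/m\asymp\min_jw_j$, so Lemma A.4(a) applies for a small fixed $T$. Condition both posteriors on $|t|\le T$. The conditional LID density converges in law, in $L^1[-T,T]$, to the normalized version of $e^{b_0W(t)}$.

By Taylor's formula, the exact log-likelihood ratio is $N_nt-b_0t^2/6+o_P(1)$ uniformly on $[-T,T]$, where $N_n$ converges in law to a normal variable $N$. So the conditional exact density converges in law to the normalized version of $e^{Nt-b_0t^2/6}$.

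By the Bernstein–von Mises theorem, the exact posterior mass of $[-T,T]$ is bounded away from zero in probability. Hence $D\to0$ forces the two limit laws to coincide. But the first is concentrated on continuous nowhere differentiable densities, and the second on smooth densities. This is a contradiction. ∎
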